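# The Critical Dimension of Sample Quantiles for Heavy-Tailed φ-Mixing Observation Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large the dimension $L$ may be before the average absolute error of $L$ sample $q$-quantiles, each based on $n$ observations, stops tending to zero in the worst case. The coordinates may depend on each other arbitrarily. Each has mixing coefficients bounded by a summable sequence $\varphi$, tails $O(x^{-\alpha})$, and a distribution function that crosses the level $q$ at least linearly. If $\alpha>1$, the error is $O_P(n^{-1/2})$ for every $L$. If $\alpha\le1$ and $\gamma=\sup_m m^{-1}\log(1/\varphi(m))$ is finite, the threshold is $\log L\sim\gamma\min(q,1-q)n/(1-\alpha)$ for $\alpha<1$, and $\log\log L\sim\gamma\min(q,1-q)n$ for $\alpha=1$. Below it the error is $O_P(n^{-1/2})$, and above it the error can tend to infinity. In this case no estimator passes the threshold of the median, and a clipped sample quantile reaches that threshold for every $q$. For general summable $\varphi$ and identically distributed, possibly nonstationary sequences, we give a criterion that is sharp up to powers of $n$.

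**Keywords:** critical dimension; sample quantiles; φ-mixing sequence; heavy tails; minimax lower bound

## 1. Introduction

Let $\mathbf X_k=(X_{1k},\dots,X_{Lk})$, $1\le k\le n$, be observations whose dimension $L$ may far exceed $n$, such as the returns of $L$ assets over $n$ periods. When returns are modelled by laws with infinite mean, such as the Cauchy, Lévy and Pareto laws, locations and risk levels are estimated by sample quantiles. Peng and Han [1] studied these estimators when each coordinate is φ-mixing with summable coefficients. They measured accuracy by the average of the $L$ absolute errors and obtained the rate $\sqrt{\log L/n}$ for small $\log L/n$.

That bound does not involve the tails. An average can be ruined by one very large term, however, so the tails should matter once $L$ is large enough. This suggests a question: *for a given tail index and given mixing coefficients, how large may $L$ be?* If the observations are independent in time, there is no limit, because under any power tail bound a sample quantile has a finite mean for large $n$ (Sen [2]).

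Under φ-mixing the answer is different. Suppose that the coefficients are summable, the tails are $O(x^{-\alpha})$, and the distribution functions cross the level $q$ at least linearly. We find the worst-case limit on $L$ under these assumptions. For polynomial or exponential mixing rates it is exponential in $n$ if $\alpha<1$, doubly exponential if $\alpha=1$, and absent if $\alpha>1$. For these rates and $\alpha\le 1$, we also determine the best limit that any estimator can achieve. The main tool is a two-sided bound on the worst-case probability that many rare events occur in a sequence with prescribed mixing coefficients.

Earlier work on sample quantiles of mixing sequences mostly concerns errors near zero. For instance, Yang et al. [3] obtained a Bahadur representation, and Lahiri and Sun [4] a Berry–Esseen theorem. The concentration inequalities of Rio [5] and Samson [6] give bounds of order $e^{-cn}$ for the probability of a large error. These bounds do not tend to zero with the size of the error, so they do not answer our question. For independent data, Jurečková [7] and He et al. [8] studied the tails of estimators and their relation to the breakdown point. Recent work on heavy tails includes median-of-means methods for strongly mixing sequences [9] and mean estimation in $\ell_p$ norms under a covariance assumption [10]. We know of no earlier result on the question above.

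Several ingredients have precedents. The stopping-time iteration in Theorem 1(i) is of a familiar kind (see Peligrad [11] and the return-time estimates in [12]); the new point is the matching construction for every $\varphi$. The Markov chain that either keeps its value or is redrawn is the extremal chain of León and Perron [13]. A logarithmic loss in averaging dependent variables of tail index one appears in Vovk and Wang [14]. Our minimax bound adapts the half-sample argument for breakdown points [15].

Section 2 states the results and Section 3 contains four lemmas. The proofs are in Section 4, together with a corollary on moments. Section 5 discusses what remains open.

## 2. Main Results

Fix $q\in(0,1)$ and numbers $1\ge\varphi(1)\ge\varphi(2)\ge\dots\ge0$ with $\Phi=\sum_m\varphi(m)<\infty$. The mixing condition on a sequence $(X_k)_{k\ge1}$ is

$$|P(B\mid A)-P(B)|\le\varphi(m)\tag{1}$$

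for all $t,m\ge1$, all $A\in\sigma(X_1,\dots,X_t)$ with $P(A)>0$, and all $B\in\sigma(X_k:k\ge t+m)$.

Let $F_j$ be the distribution function of $X_{jk}$ and $x_j(q)=\inf\{x:F_j(x)\ge q\}$. The sample quantile $\hat x_{jn}(q)$ is the $\lceil nq\rceil$-th smallest of $X_{j1},\dots,X_{jn}$. As in [1], the error is

$$\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|=\frac1L\sum_{j=1}^L\delta_j,\qquad \delta_j=|\hat x_{jn}(q)-x_j(q)|.$$

We take $n\ge3$ and $L=L_n\ge3$, and write

$$r=\min\{\lceil nq\rceil,\ n-\lceil nq\rceil+1\},\qquad q_*=\min(q,1-q),$$

so that $r\sim q_*n$.

**Assumption 1.** Each row $(X_{jk})_{k\ge1}$ has the common marginal $F_j$ and satisfies (1). The dependence between rows is arbitrary.

**Assumption 2.** There are $f,t_0>0$ such that $F_j(x_j(q)+t)-q\ge ft$ and $q-F_j(x_j(q)-t)\ge ft$ for all $j$ and $0<t\le t_0$.

**Assumption 3.** There are $\alpha>0$ and $K\ge1$ such that $P(|X_{jk}-x_j(q)|>x)\le Kx^{-\alpha}$ for all $j$ and $x>0$.

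The constants do not depend on $n$. Assumption 2 covers densities bounded below near the quantile. It also covers discrete laws that jump across $q$ with a fixed margin on both sides.

We say that $F$ has *exact index* $\alpha$ if it satisfies Assumptions 2 and 3 and

- $\liminf_{x\to\infty}x^\alpha(1-F(x))>0$ in the case $q>1/2$;
- $\liminf_{x\to\infty}x^\alpha F(-x)>0$ in the case $q\le1/2$.

Examples are the symmetric $\alpha$-stable laws with $\alpha<2$ for all $q$, and the Lévy and Pareto laws for $q>1/2$.

For a nonnegative function $h$ on the positive integers, define its submultiplicative envelope

$$h^*(s)=\min\{h(m_1)\cdots h(m_l):\ l\ge0,\ m_1+\dots+m_l\le s\},$$

where the empty product is $1$. It is nonincreasing and satisfies $h^*(s+m)\le h^*(s)h^*(m)$ and $h^*(m)\le h(m)$. For $p>0$ put

$$T_s(p)=p\,(\varphi\vee p)^*(s-1),\qquad g(p)=\min\{m\ge1:\varphi(m)\le p\}.\tag{2}$$

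The function $T_s$ is nondecreasing. Taking equal parts $m_i=m$ gives

$$T_s(p)\le p\,(\varphi(m)\vee p)^{\lfloor (s-1)/m\rfloor},\quad\text{which equals }p^{\lceil s/m\rceil}\text{ if }\varphi(m)\le p.\tag{3}$$

The first theorem shows that the worst-case probability of $s$ hits on a set of probability $p$ lies between $T_s(p)$ and $T_s(n^2p)$.

**Theorem 1.** *Let $1\le s\le n$.*

*(i) If $(X_k)$ satisfies (1), $A$ is a Borel set and $P(X_k\in A)\le p$ for all $k\le n$, then*

$$P(\#\{k\le n:X_k\in A\}\ge s)\le np\,(\varphi+np)^*(s-1)\le T_s(n^2p).\tag{4}$$

*(ii) For every $p_0\in(0,1)$ there is a sequence $(V_k)$ of uniform variables on $(0,1)$, not necessarily stationary, that satisfies (1) and*

$$P\Big(\max_{k\le s}V_k<p\Big)\ge T_s(p_0)\,(p/p_0)^{\lceil s/g(p_0)\rceil},\qquad 0<p\le p_0.\tag{5}$$

The admissible dimension is governed by

$$D_n(L)=\int_n^L T_r(y^{-\alpha})\,dy,\tag{6}$$

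with $D_n(L)=0$ if $L\le n$.

**Theorem 2.** *(i) Let Assumptions 1–3 hold and put $c_0=f^2/(4(1+2\Phi)^2)$. For $0<t\le1$,*

$$P(\|\hat{\mathbf x}_n(q)-\mathbf x(q)\|>2t)\le3e^{-c_0nt^2}+\frac{(Kn^2)^{1/\alpha}}{t}\Big(D_n(L)+2ne^{-2c_0t_0^2n}\Big).\tag{7}$$

*In particular, the error is $O_P(n^{-1/2})$ if $D_n(L)=o(n^{-2/\alpha-1/2})$.*

*(ii) Let $F$ have exact index $\alpha$, and let $D_n(L)/n^2\to\infty$. Then there are arrays, one for each $n$, whose rows are independent copies of a sequence with marginal $F$ satisfying (1), and for which the error tends to infinity in probability. If $D_n(L)\ge n^{2n}$ for large $n$, the rows can be taken strictly stationary.*

Put $\lambda(L)=\log L$ if $\alpha<1$ and $\lambda(L)=\log\log L$ if $\alpha=1$. We call a sequence $\ell_n$ *critical* if the following two statements hold for every $\varepsilon\in(0,1)$.

- If $\lambda(L)\le(1-\varepsilon)\ell_n$, the error is $O_P(n^{-1/2})$ under Assumptions 1–3.
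- If $\lambda(L)\ge(1+\varepsilon)\ell_n$, then for every $F$ of exact index $\alpha$ the conclusion of Theorem 2(ii) holds with strictly stationary rows.

Finally, let

$$\gamma=\sup_{m\ge1}\frac1m\log\frac1{\varphi(m)}\in(0,\infty].$$

**Theorem 3.** *(i) If $\alpha>1$, or if $\varphi(m)=0$ for some $m$, then under Assumptions 1–3 the error is $O_P(n^{-1/2})$ for every sequence $L_n$.*

*(ii) If $\alpha\le1$ and $\gamma<\infty$, a critical sequence is*

$$\ell_n=\frac{\gamma q_*n}{1-\alpha}\quad(\alpha<1),\qquad \ell_n=\gamma q_*n\quad(\alpha=1).$$

*(iii) If $\alpha\le1$ and $\log(1/\varphi(m))\sim\kappa m^\beta$ with $\kappa>0$ and $\beta>1$, a critical sequence is*

$$\ell_n=\frac\kappa\alpha\left(\frac{q_*n}{\lfloor1/\alpha\rfloor-1+\{1/\alpha\}^{1/\beta}}\right)^{\beta}\quad(\alpha<1),\qquad\ell_n=\kappa(q_*n)^\beta\quad(\alpha=1),$$

*where $\{\cdot\}$ denotes the fractional part.*

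The last theorem concerns arbitrary estimators. Let $\tilde x_{jn}(q)$ be the point of $[\hat x_{jn}(1/2)-n,\ \hat x_{jn}(1/2)+n]$ nearest to $\hat x_{jn}(q)$.

**Theorem 4.** *Let $\alpha\le1$, $\gamma<\infty$ and $\varepsilon\in(0,1)$. Let $\ell_n^*$ be the sequence in Theorem 3(ii) with $q_*=1/2$.*

*(i) If Assumptions 1–3 hold and $\lambda(L)\le(1-\varepsilon)\ell_n^*$, then $\|\tilde{\mathbf x}_n(q)-\mathbf x(q)\|=O_P(n^{-1/2})$.*

*(ii) There is a strictly stationary sequence $(\zeta_k)$ with symmetric $\alpha$-stable marginals that satisfies (1) and has the following property. Let $X_{jk}=\mu_j+\zeta_{jk}$, where the rows $(\zeta_{jk})_k$ are independent copies of it and $\mu\in\mathbb R^L$ is the only unknown. If $\lambda(L)\ge(1+\varepsilon)\ell_n^*$, then for some $z_n\to\infty$,*

$$\inf_{\hat\mu}\ \sup_{\mu}\ P(\|\hat\mu-\mu\|\ge z_n)\to1,$$

*where the infimum is over all estimators.*

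In (ii), estimating $\mu$ is equivalent to estimating $\mathbf x(q)$. Thus, for $\alpha\le1$ and $\gamma<\infty$, the sample quantile has the optimal threshold only when $q=1/2$. At $q=0.01$, clipping multiplies the admissible value of $\lambda(L)$ by $50$.

## 3. Preliminary Lemmas

**Lemma 1.** *Let $(X_k)$ satisfy (1) and let $N=\#\{k\le n:X_k\in A\}$. For $u>0$, each of the events $\pm(N-EN)\ge nu$ has probability at most $\exp\{-nu^2/(2(1+2\Phi)^2)\}$. Consequently, under Assumptions 1 and 2,*

$$P(\delta_j>t)\le2e^{-2c_0nt^2},\qquad0<t\le t_0.\tag{8}$$

**Proof.** Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$, with $\mathcal F_0$ trivial. For $i>k$, both $P(X_i\in A\mid\mathcal F_k)$ and $P(X_i\in A\mid\mathcal F_{k-1})$ are within $\varphi(i-k)$ of $P(X_i\in A)$. The martingale $E(N\mid\mathcal F_k)$ therefore has increments bounded by $1+2\Phi$, and Azuma's inequality gives the first claim.

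If $\delta_j>t$, the empirical distribution function is at least $ft$ below $F_j$ at $x_j(q)+t$, or at least $ft$ above $F_j$ at $x_j(q)-t$. This gives (8). □

**Lemma 2.** *(i) Let Assumptions 1 and 2 hold, and let $U_j\le\min(\delta_j,t_0)+Z_j$ with $Z_j\ge0$. For $0<t\le1$,*

$$P\Big(\frac1L\sum_jU_j>2t\Big)\le3e^{-c_0nt^2}+\frac1t\max_j\int_0^LP(Z_j>x)\,dx.$$

*(ii) If $Z_1,\dots,Z_L$ are i.i.d. with values in $[0,L]$ and mean $z>0$, then $P(L^{-1}\sum_j Z_j<z/2)\le4/z$.*

**Proof.** (i) By (8),

$$E\exp\{c_0n\min(\delta_j,t_0)^2\}\le1+\int_0^\infty2e^{-u}du=3.$$

By Jensen's inequality, the same bound holds with $\min(\delta_j,t_0)$ replaced by its average over $j$. Markov's inequality then gives the first term.

If $L^{-1}\sum Z_j>t$, then $L^{-1}\sum\min(Z_j,L)\ge t$, since a single truncated term already contributes $1$. Markov's inequality gives the second term.

(ii) The variance of the average is at most $EZ_1^2/L\le z$. Apply Chebyshev's inequality. □

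**Lemma 3.** *Suppose that for all $t,m\ge1$ there are independent σ-fields $\mathcal G,\mathcal H$ and an event $E\in\mathcal H$ with $P(E)\le\varphi(m)$ such that*

- *$X_1,\dots,X_t$ are $\mathcal G$-measurable;*
- *outside $E$, the sequence $(X_k)_{k\ge t+m}$ agrees with an $\mathcal H$-measurable sequence.*

*Then (1) holds.*

**Proof.** For $A,B$ as in (1), we have $B\setminus E\in\mathcal H$. Hence both $P(B\mid A)$ and $P(B)$ lie between $P(B\setminus E)$ and $P(B\setminus E)+P(E)$. □

When $\gamma<\infty$, put $\rho=e^{-\gamma}$. The *lazy chain* with law $\nu$ starts from $\nu$. At each step it keeps its value with probability $\rho$ and is otherwise redrawn from $\nu$. It is strictly stationary, and it satisfies (1) by Lemma 3: take for $E$ the event that no redraw occurs at times $t+1,\dots,t+m$, so that $P(E)=\rho^m\le\varphi(m)$. The same argument applies after an independent i.i.d. sequence is added to the chain.

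**Lemma 4.** *Let $(V_k)$ be uniform variables satisfying (1) with $\varphi/r$ in place of $\varphi$. Then there is a strictly stationary sequence $(V_k')$ of uniform variables that satisfies (1) and*

$$P\Big(\max_{k\le r}V_k'<p\Big)\ge P\Big(\max_{k\le r}V_k<p/r\Big),\qquad p>0.$$

**Proof.** Take independent copies $(V^{(i)}_1,\dots,V^{(i)}_r)$, $i\in\mathbb Z$, and attach $V_k^{(i)}$ to time $i+k$. Let $R_t$ be the minimum of the $r$ independent variables attached to time $t$, and put $V_t'=1-(1-R_t)^r$. This sequence is stationary with uniform marginals. Also $V_k'\le rV_k^{(0)}$ for $k\le r$, which gives the inequality.

Condition on all variables attached to times at most $t$. The copies remain independent. In each copy, the law of the entries attached to times at least $t+m$ changes by at most $\varphi(m)/r$ in total variation. It changes at all only for copies with entries on both sides of $t$, and there are fewer than $r$ of these. Total variation is subadditive over product measures, so (1) follows. □

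## 4. Proofs of Main Results

**Proof of Theorem 1.** (i) Let $N$ be the number of visits to $A$ up to time $n$, and let $\tau_i$ be the time of the $i$-th visit. If $\tau_i=t$ and $N\ge i+m$, there is a visit between times $t+m$ and $n$. Such a visit has unconditional probability at most $np$. Applying (1) and summing over $t\le n$ gives

$$P(N\ge i+m)\le(\varphi(m)+np)\,P(N\ge i).$$

Iteration, starting from $P(N\ge1)\le np$, proves the first inequality in (4).

For the second, note that $\varphi(m)+np\le(1+1/n)(\varphi(m)\vee n^2p)$. The products have fewer than $n$ factors, and $(1+1/n)^n<3\le n$.

(ii) Write $G=(\varphi\vee p_0)^*$ and $g=g(p_0)$. Let $B_1,B_2,\dots$ be independent Bernoulli variables with

$$P(B_1=1)=p_0,\qquad P(B_u=1)=\frac{G(u-1)}{G(u-2)}\quad(u\ge2).$$

By submultiplicativity, for $t,m\ge1$,

$$P(B_{t+1}=\dots=B_{t+m}=1)=\frac{G(t+m-1)}{G(t-1)}\le G(m)\le\varphi(m)\vee p_0.\tag{9}$$

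Let $Y_k$ be the product of the $B_u$ over $\max(1,k-g+1)\le u\le k$, and put $\pi_k=P(Y_k=1)$. Then $\pi_k\le p_0$. Indeed, for $k\le g$ the product contains $B_1$, and for $k>g$ we apply (9) with $m=g$.

Let $W_1,W_2,\dots$ be uniform on $(0,1)$. Let $Q_k$ have density $(1-\pi_kp_0^{-1}\mathbf 1_{(0,p_0)})/(1-\pi_k)$ on $(0,1)$. Take all these variables independent of each other and of $(B_u)$. Define

$$V_k=\begin{cases}p_0W_{\lceil k/g\rceil},&Y_k=1,\\ Q_k,&Y_k=0.\end{cases}$$

Each $V_k$ is uniform on $(0,1)$.

To verify (1), fix $t$. Let $\mathcal G$ be generated by the $B_u,Q_u$ with $u\le t$ and the $W_i$ with $i\le\lceil t/g\rceil$. Let $\mathcal H$ be generated by all the remaining variables. Then $V_k$ is $\mathcal G$-measurable for $k\le t$ and $\mathcal H$-measurable for $k\ge t+g$. So for $m\ge g$ the hypothesis of Lemma 3 holds with $E=\emptyset$.

For $m<g$, take $E=\{B_{t+1}=\dots=B_{t+m}=1\}$. Since $\varphi(m)>p_0$, (9) gives $P(E)\le\varphi(m)$. If $t+m\le k<t+g$, the product $Y_k$ contains all of $B_{t+1},\dots,B_{t+m}$, so $V_k=Q_k$ outside $E$. Lemma 3 now gives (1).

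Finally, $P(B_1=\dots=B_s=1)=p_0G(s-1)=T_s(p_0)$. On this event, $\max_{k\le s}V_k<p$ holds as soon as $W_i<p/p_0$ for all $i\le\lceil s/g\rceil$. This proves (5). □

**Proof of Theorem 2.** (i) Put $b=(Kn^2)^{1/\alpha}\ge1$. If $\delta_j>x$, at least $r$ observations in row $j$ lie at distance more than $x$ from $x_j(q)$. Hence (4) gives

$$P(\delta_j>x)\le T_r\big((x/b)^{-\alpha}\big).\tag{10}$$

Let $Z_j=\delta_j\mathbf 1\{\delta_j>t_0\}$. Using (8) for $x\le nb$ and (10) for $x>nb$, we obtain

$$\int_0^LP(Z_j>x)\,dx\le2nb\,e^{-2c_0t_0^2n}+bD_n(L).$$

Lemma 2(i) gives (7). The last assertion follows by taking $t=u/\sqrt n$.

(ii) *Step 1: reduction.* For a sequence $V$ of uniform variables, put

$$I(V)=\int_0^LP\Big(\max_{k\le r}V_k<y^{-\alpha}\Big)dy.$$

If $q>1/2$, then $r=n-\lceil nq\rceil+1$, and we set $X_k=F^{-1}(1-V_k)$. If $q\le1/2$, then $r=\lceil nq\rceil$, and we set $X_k=F^{-1}(V_k)$. Let $\delta$ be the absolute error of the sample quantile of this sequence.

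Since $F$ has exact index $\alpha$, there are constants $c\in(0,1]$ and $y_0$ such that

$$\max_{k\le r}V_k<y^{-\alpha}\ \text{ implies }\ \delta\ge cy\qquad(y\ge y_0).\tag{11}$$

Therefore $E\min(\delta,L)\ge c(I(V)-y_0)$. Take the rows to be independent copies of $(X_k)$ and apply Lemma 2(ii) to the variables $\min(\delta_j,L)$. It then suffices to find sequences $V$ satisfying (1) with $I(V)\to\infty$.

*Step 2: comparison with $D_n$.* Let $I^*\le L$ be the supremum of $I(V)$ over sequences of uniform variables satisfying (1). We claim that

$$D_n(L)\le C_\alpha r^2(I^*+1),\tag{12}$$

where $C_\alpha$ depends only on $\alpha$. This proves the first assertion of (ii).

For $y\in[n,L]$, Theorem 1(ii) with $p_0=y^{-\alpha}$ and $s=r$ gives

$$yT_r(y^{-\alpha})\le I^*,\qquad \int_y^LT_r(y^{-\alpha})\,(y/z)^{\alpha\lceil r/g(y^{-\alpha})\rceil}dz\le I^*.\tag{13}$$

Divide $[n,L]$ into at most $r$ intervals on each of which $\bar g=\min\{g(y^{-\alpha}),r\}$ is constant. Note that $\lceil r/\bar g\rceil=\lceil r/g(y^{-\alpha})\rceil$.

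On such an interval, with $p=y^{-\alpha}$, the factor $\varphi(m)\vee p$ equals $\varphi(m)>0$ for $m<\bar g$ and equals $p$ for $\bar g\le m<r$. Grouping the products in (2) by their number $l-1$ of factors of the second kind, we get

$$T_r(p)=\min_{1\le l\le\lceil r/\bar g\rceil}\omega_lp^l,$$

where the constants $\omega_l\in(0,1]$ do not depend on $p$. Each $l$ attains the minimum on an interval. So $[n,L]$ splits into at most $r^2$ intervals $J$, on each of which $T_r(y^{-\alpha})=\omega_ly^{-\alpha l}$ for a single $l$. There are three cases.

- If $\alpha l\ne1$, direct integration and the first bound in (13) show that the integral over $J$ is at most $I^*/|1-\alpha l|$. The denominator is bounded below in terms of $\alpha$.
- If $\alpha l=1$ and $l=\lceil r/\bar g\rceil$, the integrand in the second bound of (13) equals $T_r(z^{-\alpha})$ for $y,z\in J$. Letting $y$ decrease to the left endpoint of $J$ bounds the integral by $I^*$.
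- If $\alpha l=1$ and $l<\lceil r/\bar g\rceil$, then $\omega_lp^l\le\omega_{l+1}p^{l+1}\le p^{l+1}$ on $J$. Thus $J\subset[1,\omega_l^{-1/\alpha}]$, and the integral is at most $\alpha^{-1}\omega_l\log(1/\omega_l)\le1/\alpha$.

Summing over $J$ proves (12).

*Step 3: stationarity.* Replacing $\varphi$ by $\varphi/r$ divides $D_n(L)$ by at most $r^r$. By (12), some sequence $V$ satisfying (1) with $\varphi/r$ has

$$I(V)\ge \frac{D_n(L)}{2C_\alpha r^{r+2}}-1.$$

The stationary sequence of Lemma 4 has $I(V')\ge r^{-1/\alpha}I(V)$. This tends to infinity if $D_n(L)\ge n^{2n}$. □

**Proof of Theorem 3.** Fix $m_1$ with $\varphi(m_1)\le1/2$. For large $n$ and all $y\ge n$, (3) gives

$$T_r(y^{-\alpha})\le y^{-\alpha}2^{-\lfloor(r-1)/m_1\rfloor}.\tag{14}$$

(i) If $\alpha>1$, (14) shows that $D_n(\infty)$ is exponentially small. If $\varphi(m)=0$, (3) gives $D_n(\infty)\le\int_n^\infty y^{-\alpha\lceil r/m\rceil}dy$, which is again exponentially small. Apply Theorem 2(i).

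(ii) Here $\varphi(m)>0$ for all $m$. For fixed $m$, large $n$ and $y\ge n$, (3) gives $T_r(y^{-\alpha})\le y^{-\alpha}\varphi(m)^{\lfloor(r-1)/m\rfloor}$. Optimizing over $m$, we obtain

$$D_n(L)\le e^{-\gamma q_*n+o(n)}\int_1^Ly^{-\alpha}dy.\tag{15}$$

This is exponentially small if $\lambda(L)\le(1-\varepsilon)\ell_n$, so Theorem 2(i) applies.

Conversely, the lazy chain $V$ with uniform law satisfies

$$I(V)\ge e^{-\gamma(r-1)}\int_1^Ly^{-\alpha}dy,$$

which tends to infinity if $\lambda(L)\ge(1+\varepsilon)\ell_n$. Step 1 of the preceding proof completes the argument.

(iii) Put $\psi=\log(1/\varphi)$ and $a=\alpha\log y$. Define $w>0$ by $a=\kappa(r/w)^\beta$. Then

$$-\log(\varphi\vee y^{-\alpha})^*(r-1)=\max\Big\{\sum_i\min(\psi(m_i),a):\ \sum_i m_i\le r-1\Big\}.$$

For every $\eta>0$ we have $|\psi(m)-\kappa m^\beta|\le\eta m^\beta+C_\eta$. Replacing $\psi(m)$ by $\kappa m^\beta$ therefore changes the maximum by $o(r^\beta)$, uniformly in $a$.

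Now allow real parts with sum at most $r$. By convexity, the maximum is attained by $\lfloor w\rfloor$ parts of size $r/w$ and one remaining part. Its value is $aH(w)$, where

$$H(w)=\lfloor w\rfloor+\{w\}^\beta.$$

Returning to integer parts with sum at most $r-1$ costs $O((w+1)r^{\beta-1})$. Hence, for any fixed $w_0$, uniformly in $0<w\le w_0$,

$$\log\big(yT_r(y^{-\alpha})\big)=a\big(1/\alpha-1-H(w)\big)+o(r^\beta).\tag{16}$$

*The case $\alpha<1$.* The function $H$ is continuous and strictly increasing. It equals $1/\alpha-1$ at $w_*=\lfloor1/\alpha\rfloor-1+\{1/\alpha\}^{1/\beta}$, and $\ell_n\sim(\kappa/\alpha)(r/w_*)^\beta$.

Suppose that $\log L\le(1-\varepsilon)\ell_n$. For large $n$, every $y\in[n,L]$ then has $w\ge w_1$ for some fixed $w_1>w_*$. Choose $w_0>w_1$ with $\alpha w_0/3\ge2+2/\alpha$. By (16), the range $w_1\le w\le w_0$ contributes at most $e^{-cn^\beta}\log L$ to $D_n(L)$, for some $c>0$.

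For $w>w_0$ and large $n$, the integer $m=\lceil2r/w_0\rceil$ satisfies $\psi(m)\ge a$ and $r/m\ge w_0/3$. Then (3) gives $T_r(y^{-\alpha})\le y^{-2-2/\alpha}$, so this range contributes at most $n^{-1-2/\alpha}$. Theorem 2(i) applies.

Suppose instead that $\log L\ge(1+\varepsilon)\ell_n$. Take $y$ with $\log y=(1+\varepsilon)\ell_n$. The corresponding $w$ converges to a limit in $(0,w_*)$. By monotonicity and (16),

$$D_n(L)\ge(y-n)T_r(y^{-\alpha})\ge e^{cn^\beta}\ge n^{2n}$$

for large $n$. Theorem 2(ii) applies.

*The case $\alpha=1$.* Let $y_n=1/\varphi(r-1)$, so that $y_n>n$ for large $n$ and $\log y_n=O(n^\beta)$. By (14), the range $n\le y\le y_n$ contributes an exponentially small amount to $D_n(L)$.

For $y\ge y_n$ we have $T_r(1/y)=\varphi^*(r-1)/y$. Moreover $\varphi^*(r-1)=e^{-\kappa r^\beta+o(r^\beta)}$, by (16) with $w<1$. The remaining contribution is thus

$$e^{-\kappa r^\beta+o(r^\beta)}\log^+(L/y_n).$$

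It is exponentially small if $\log\log L\le(1-\varepsilon)\ell_n$, and it exceeds $n^{2n}$ for large $n$ if $\log\log L\ge(1+\varepsilon)\ell_n$. Apply Theorem 2. □

**Proof of Theorem 4.** Write $n'=\lceil n/2\rceil$.

(i) Let $\delta_j'=|\hat x_{jn}(1/2)-x_j(q)|$. If $\delta_j'\le n$, the clipping interval contains $x_j(q)$, so the error of $\tilde x_{jn}(q)$ is at most $\min(\delta_j,2n)$. Otherwise it is at most $2\delta_j'$. In both cases it is at most $\min(\delta_j,t_0)+Z_j$, where

$$Z_j=2n\,\mathbf 1\{\delta_j>t_0,\ \delta_j'\le n\}+2\delta_j'\,\mathbf 1\{\delta_j'>n\}.$$

The event $\delta_j'>x$ requires at least $n'$ observations at distance more than $x$ from $x_j(q)$. Once $Kn^{-\alpha}\le1/4$, Lemma 1 therefore gives $P(Z_j>0)\le3e^{-cn}$ for some $c>0$. For $x\ge2n$, (4) gives

$$P(Z_j>x)\le T_{n'}\big((x/(2b))^{-\alpha}\big),\qquad b=(Kn^2)^{1/\alpha}.$$

Hence

$$\int_0^LP(Z_j>x)\,dx\le6nb\,e^{-cn}+2bD_n'(L),$$

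where $D_n'$ is (6) with $n'$ in place of $r$. This is exponentially small by (15) with $q_*=1/2$. Lemma 2(i) proves the claim.

(ii) *The noise.* A symmetric $\alpha$-stable law has Lévy measure $C|x|^{-1-\alpha}dx$. Choose $R$ so that the mass $\Lambda$ of this measure on $\{|x|>R\}$ is less than $\varepsilon\gamma$. Let $\nu$ be the compound Poisson law corresponding to that part of the Lévy measure. Then $\nu$ is symmetric, and

$$\nu_0:=\nu(\{0\})\ge e^{-\Lambda},\qquad \nu(dx)\ge Ce^{-\Lambda}|x|^{-1-\alpha}dx\quad\text{on }|x|>R.$$

The stable law is the convolution of $\nu$ with another law $\tilde\nu$. Let $(S_k)$ be the lazy chain with law $\nu$, and let $(\xi_k)$ be an independent i.i.d. sequence with law $\tilde\nu$. Then $\zeta_k=S_k+\xi_k$ is strictly stationary, has the stable marginal, and satisfies (1).

*Two paths that give the same data.* For $x\neq0$, let $u(x)\in\mathbb R^n$ have its first $n'$ entries equal to $0$ and the others equal to $x$. Let $v(x)$ have its first $n'$ entries equal to $x$ and the others equal to $0$.

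In one step, the chain stays at $0$ with probability at least $\nu_0$, and stays at $x$ with probability at least $\rho$. Thus $S=(S_1,\dots,S_n)$ follows each of the paths $u(x)$ and $v(x)$ with weight at least $\sigma_n\nu(dx)$, where

$$\sigma_n=(1-\rho)(\rho\nu_0)^{n'}.$$

Using the symmetry of $\nu$, we can therefore generate $S$ from three independent ingredients:

- a variable $\Delta$ with law $2\sigma_n\nu$ on $\{0<|x|\le L\}$ and its remaining mass at $0$;
- a fair coin $\eta\in\{0,1\}$;
- a random vector $S^\circ$ carrying the rest of the law of $S$.

If $\Delta=0$, we set $S=S^\circ$. If $\Delta\ne0$, we set $S=u(\Delta)$ when $\eta=0$ and $S=v(-\Delta)$ when $\eta=1$.

Do this independently in each row, and put $\mu_j'=\mu_j-\eta_j\Delta_j$. Since $v(-x)=u(x)-x(1,\dots,1)$, the data in row $j$ are a function of $(\mu_j',\Delta_j,S_j^\circ,\xi_j)$ alone.

*The bound.* Give $\mu$ the uniform prior on $[-M,M]^L$. Conditionally on the noise variables, $\mu'$ is uniform on a cube shifted by at most $L$ in each coordinate. The joint law is therefore within total variation distance $L^2/(2M)$ of a law $P'$ under which $\mu'$ is uniform on $[-M,M]^L$ and independent of the noise variables, with $\mu_j=\mu_j'+\eta_j\Delta_j$.

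Work under $P'$ and condition on everything except the coins $\eta_j$. The estimator $\hat\mu$ is then fixed. For each $j$, one of the two values of $\eta_j$ makes $|\hat\mu_j-\mu_j|\ge|\Delta_j|/2$. Consequently

$$\|\hat\mu-\mu\|\ge\frac1{2L}\sum_j|\Delta_j|\chi_j,$$

where the $\chi_j\in\{0,1\}$ are i.i.d. fair coins independent of $(\Delta_j)$. The variables $|\Delta_j|\chi_j$ lie in $[0,L]$ and have mean

$$4z_n:=\sigma_n\int_{|x|\le L}|x|\,\nu(dx)\ge c\,e^{-(\gamma+\Lambda)n/2}\int_R^Lx^{-\alpha}dx,$$

with $c>0$ independent of $n$. This tends to infinity, because $\lambda(L)\ge(1+\varepsilon)\ell_n^*$ and $\Lambda<\varepsilon\gamma$.

Lemma 2(ii) gives $P'(\|\hat\mu-\mu\|\ge z_n)\ge1-1/z_n$. Letting $M\to\infty$, we conclude that $\sup_\mu P(\|\hat\mu-\mu\|\ge z_n)\ge1-1/z_n$ for every estimator. □

**Remark 1.** Without Assumption 3, the last term of (7) can be replaced by $2Le^{-2c_0t_0^2n}$, which bounds the probability that some $\delta_j$ exceeds $t_0$. So Assumptions 1 and 2 alone give the rate $n^{-1/2}$ when $\log L\le c_0t_0^2n$. This removes the factor $\sqrt{\log L}$ from the rate in [1, Corollary 1]. We have not optimized $c_0$, whereas [1] also aims at a good constant.

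Theorem 1 also determines how many moments a sample quantile must have.

**Corollary 1.** *Fix $n$. Put $d=\lceil r/m_0\rceil$ if $m_0$ is the least integer with $\varphi(m_0)=0$, and put $d=1$ if there is no such integer. Under Assumptions 1 and 3, $E\delta_j^s<\infty$ for $0<s<\alpha d$. For every $F$ of exact index $\alpha$, some sequence with marginal $F$ satisfying (1) has $E\delta^{\alpha d}=\infty$.*

**Proof.** By (3) and (10), $P(\delta_j>x)=O(x^{-\alpha d})$. Conversely, choose $p_0$ smaller than every positive number among $\varphi(1),\dots,\varphi(r)$. Then $\lceil r/g(p_0)\rceil=d$, and (5) and (11) give $P(\delta\ge x)\ge cx^{-\alpha d}$ for large $x$. □

For independent observations this gives the classical order $\alpha r$. If $\varphi$ never vanishes, the sample quantile may have tails as heavy as those of a single observation, however large $n$ is.

## 5. Discussion

When $\gamma<\infty$, the critical dimension depends on the mixing coefficients only through $\gamma$, which may be determined by one short lag. For example, with $\beta>1$, the polynomial rate $\varphi(m)=m^{-\beta}$ and the exponential rate $\varphi(m)=3^{-\beta m/3}$ both have $\gamma=(\beta\log3)/3$. They therefore have the same thresholds. These are worst-case statements, and a particular model may tolerate a larger dimension.

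Three questions remain open. The two conditions in Theorem 2 differ by a power of $n$. Outside the cases covered by Theorem 3 and by the condition $D_n(L)\ge n^{2n}$, our divergent examples need not be stationary. Finally, we have not determined the optimal threshold over all estimators when $\varphi$ is positive and $\gamma=\infty$.

## References

1. Peng, L.; Han, D. The convergence rate of high-dimensional sample quantiles for φ-mixing observation sequences. *Mathematics* **2021**, *9*, 647.
2. Sen, P.K. On the moments of the sample quantiles. *Calcutta Statist. Assoc. Bull.* **1959**, *9*, 1–19.
3. Yang, W.Z.; Hu, S.H.; Wang, X.J. The Bahadur representation for sample quantiles under dependent sequence. *Acta Math. Appl. Sin.* **2019**, *35*, 521–531.
4. Lahiri, S.N.; Sun, S. A Berry–Esseen theorem for sample quantiles under weak dependence. *Ann. Appl. Probab.* **2009**, *19*, 108–126.
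5. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*; Springer: Berlin, Germany, 2017.
6. Samson, P.-M. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* **2000**, *28*, 416–461.
7. Jurečková, J. Tail-behavior of location estimators. *Ann. Statist.* **1981**, *9*, 578–585.
8. He, X.; Jurečková, J.; Koenker, R.; Portnoy, S. Tail behavior of regression estimators and their breakdown points. *Econometrica* **1990**, *58*, 1195–1214.
9. Lovas, A.; Tukora, M. Robust nonparametric methods for α-mixing sequences via median-of-means. *arXiv* **2026**, arXiv:2610.15974.
10. Aden-Ali, I.; Cherapanamjeri, Y.; Høgsgaard, M.M.; Larsen, K.G.; Zhivotovskiy, N. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. *arXiv* **2026**, arXiv:2611.20176.
11. Peligrad, M. An invariance principle for φ-mixing sequences. *Ann. Probab.* **1985**, *13*, 1304–1313.
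12. Abadi, M.; Vergne, N. Sharp error terms for return time statistics under mixing conditions. *arXiv* **2008**, arXiv:0812.1016.
13. León, C.A.; Perron, F. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **2004**, *14*, 958–970.
14. Vovk, V.; Wang, R. Combining p-values via averaging. *Biometrika* **2020**, *107*, 791–808.
15. Donoho, D.L.; Huber, P.J. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*; Wadsworth: Belmont, CA, USA, 1983; pp. 157–184.
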